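# On the sample covariance matrix of heavy-tailed BEKK-ARCH processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian BEKK-ARCH processes of order one with a negative top Lyapunov exponent. For Lebesgue-almost all coefficient matrices in this region, we prove that the entries of the sample covariance matrix converge jointly, each at its own rate and each to a non-degenerate stable law, possibly Gaussian. The same holds whenever the coefficient matrices are simultaneously diagonalizable over $\mathbb C$ and have no common null vector. For diagonal models of this kind, the tail index of a cross product has a phase transition, with a logarithmic factor at the critical point, and we determine which non-Gaussian limits are independent. Under vector scaling regular variation, we remove the variance condition and the exclusion of the indices 1 and 2 from a limit theorem of Pedersen and Wintenberger.

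*AMS 2020 subject classifications:* 60F05, 60G70, 60H25, 62M10.

*Keywords and phrases:* multivariate ARCH, stochastic recurrence equations, sample covariance matrix, stable laws, regeneration, regular variation.

## 1 Introduction

This paper determines the limit law of the sample covariance matrix $\Gamma_n=n^{-1}\sum_{t=1}^nX_tX_t^\top$ for a large class of multivariate ARCH processes. The model is the BEKK-ARCH process of Engle and Kroner (1995),
$$X_t=H(X_{t-1})^{1/2}Z_t,\qquad H(x)=C+\sum_{k=1}^lA_kxx^\top A_k^\top. \tag{1.1}$$
Here the $Z_t$ are i.i.d. $N(0,I_d)$, $C$ is positive definite, and $A_1,\dots,A_l$ are real $d\times d$ matrices. Pedersen and Wintenberger (2018), henceforth PW, observed that this Markov chain is generated by the stochastic recurrence equation
$$X_t=M_tX_{t-1}+Q_t,\qquad M_t=\sum_{k=1}^lm_{t,k}A_k, \tag{1.2}$$
where $m_t\sim N(0,I_l)$ and $Q_t\sim N(0,C)$ are all independent. We assume throughout that
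$$\inf_{n\ge1}n^{-1}\mathbb E\log\|M_n\cdots M_1\|<0, \tag{1.3}$$
and $(X_t)$ denotes the stationary solution.

The main result of PW on $\Gamma_n$ is their Theorem 4.2. It assumes that $(X_t)$ is vector scaling regularly varying (VSRV) with marginal tail indices $\alpha_i$, and normalizes entry $(i,j)$ according to the index $\alpha_{ij}=\alpha_i\alpha_j/(\alpha_i+\alpha_j)$. It excludes $\alpha_{ij}\in\{1,2\}$. For $1<\alpha_{ij}<2$ it requires a condition on truncated variances, which PW left open for their Similarity and ID models. It asserts non-degeneracy only on the diagonal.

Later work has concentrated on the tails of $X_t$. Mentemeier and Wintenberger (2022) and Damek (2021) established VSRV for diagonal recursions, with asymptotic independence between different blocks. Matsui and Pedersen (2022) found marginal tail indices for further BEKK models. Damek and Mentemeier (2025) obtained the probability of simultaneous extremes in two blocks. These results do not give the limit of a sample cross-covariance. In fact, in the Diagonal model, the PW limit of entry $(i,j)$ is zero whenever $\alpha_{ij}\in(0,1)\cup(1,2)$ and $|M_{t,ii}|$ and $|M_{t,jj}|$ are not a.s. equal (Example 4.5).

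We improve the theorem of PW in three ways; see Theorem 4.4.

First, for almost every $(A_1,\dots,A_l)$ satisfying (1.3), all entries of $\Gamma_n$ converge jointly to non-degenerate stable limits. No tail assumption is made and no index is excluded. The result also covers every ID model, every Similarity model, and every Diagonal model in which no diagonal entry of $M_t$ vanishes identically.

Second, for these Diagonal models we find the exact rates. Let $\kappa_{ij}>0$ solve $\mathbb E|M_{1,ii}M_{1,jj}|^{\kappa_{ij}}=1$. Then, for some $c_{ij}>0$,
$$\mathbb P(|X_{0,i}X_{0,j}|>x)\sim c_{ij}\,x^{-\beta_{ij}}(\log x)^{\gamma_{ij}},\qquad \beta_{ij}=\min(\alpha_i,\alpha_j,\kappa_{ij}), \tag{1.4}$$
where $\gamma_{ij}=1$ if $\kappa_{ij}=\alpha_i\wedge\alpha_j$ and $\gamma_{ij}=0$ otherwise. We also decide which of the non-Gaussian limits are independent.

Third, for every VSRV BEKK-ARCH process the variance condition is unnecessary, and the indices 1 and 2 can be included.

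The proofs build on several earlier ideas. Regeneration was used for stable limits by Jara, Komorowski and Olla (2009) and Mikosch and Wintenberger (2014). The latter work with a single tail index and assume a drift condition. We prove such a condition for quadratic forms and allow a different scale in each coordinate. Our telescoping identity follows Bartkiewicz et al. (2011). The tail analysis uses the implicit renewal method of Goldie (1991), in the group form of Buraczewski et al. (2009), and a truncation in the style of Damek, Matsui and Świątkowski (2019). Mixed moments of diagonal recursions are central in Damek and Mentemeier (2025), and a logarithm arises by a related mechanism in Damek and Kołodziejek (2020). For generic models with $d,l\ge2$, regular variation of $X_0$ is due to Guivarc'h and Le Page (2016), and stable laws for $\sum_tX_t$ to Gao, Guivarc'h and Le Page (2015).

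Section 2 introduces two classes of models and proves the drift condition. Section 3 treats the tails of quadratic forms. Section 4 contains the limit theorems, and Section 5 concludes. The quoted results are stated in the appendix.

Notation: $c$ and $K$ are positive constants that may change from line to line. The letter $\zeta$ denotes a nonnegative variable that depends only on the $(m_t,Q_t)$ with $t\ge1$ and has all moments. We write $\pi$ for the law of $X_0$, and $\mathbb P_x$ for the law of the chain started at $x$. The chain $(X_t^0)$ is started at $0$ and driven by the same innovations as $(X_t)$. The class $\mathcal G$ consists of the bounded Lipschitz functions that vanish near the origin. Vectors are divided coordinatewise.

## 2 The stationary solution

### 2.1 Two classes of models

**Definition 2.1.** The model is *diagonalizable* if $A_1,\dots,A_l$ are simultaneously diagonalizable over $\mathbb C$ and have no common null vector. It is *dense* if $d\ge2$ and the invertible matrices in the span of $A_1,\dots,A_l$ generate a Zariski dense subgroup of $GL(d,\mathbb R)$.

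**Proposition 2.2.** *For all $d$ and $l$, Lebesgue-almost every $(A_1,\dots,A_l)$ gives a diagonalizable or a dense model.*

*Proof.* If $d=1$ or $l=1$, almost every model is diagonalizable. Let $d,l\ge2$. Outside a countable union of proper algebraic sets, each of $A_1$ and $A_2$ has nonzero, multiplicatively independent eigenvalues. The powers of such a matrix are Zariski dense in the maximal torus containing it. Hence the Lie algebra of the complex Zariski closure of $\langle A_1,A_2\rangle$ contains the centralizers of $A_1$ and $A_2$.

In an eigenbasis of $A_1$, this algebra contains $A_2$ and all diagonal matrices. For almost every $A_2$, no entry of $A_2$ vanishes in that basis. Brackets with diagonal matrices then isolate every elementary matrix, so the closure is $GL(d,\mathbb C)$. ∎

**Example 2.3 (Diagonal BEKK-ARCH).** Let all $A_k$ be diagonal, with $l$ arbitrary, and put $\Omega_{ij}=\sum_kA_{k,ii}A_{k,jj}$. We always assume $\Omega_{ii}>0$ for all $i$. The model is then diagonalizable. □

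**Example 2.4 (Similarity and ID BEKK-ARCH).** The Similarity model of PW has $l=1$ and $A_1=aO$, with $a>0$ and $O$ orthogonal. It is diagonalizable. In their ID model with $d\ge2$, products of the $M_t$ fill an open set of matrices, so the model is dense. □

### 2.2 Regeneration and a drift condition

By (1.3), $\mathbb E\|M_t\cdots M_1\|^s\le K\varrho^t$ for some $s,\varrho\in(0,1)$. In particular $\mathbb E|X_0|^s<\infty$. For $\varrho<\varrho_1<1$, the function $v(x)=\sum_{t\ge0}\varrho_1^{-t}\mathbb E|M_t\cdots M_1x|^s$ is subadditive and comparable to $|x|^s$. It satisfies $\mathbb E_xv(X_1)\le\varrho_1v(x)+K$.

Fix a large ball $\mathsf B$ around $0$, and let $\nu$ be the uniform density on it. The transition density $p(x,y)$ is positive and continuous, so $p(x,y)\ge\epsilon_01_{\mathsf B}(x)\nu(y)$ for some $\epsilon_0>0$. Using independent extra randomness, declare $t$ a regeneration time with probability $\epsilon_01_{\mathsf B}(X_{t-1})\nu(X_t)/p(X_{t-1},X_t)$. Let $T\ge1$ be the first such time, and put $\tau=\mathbb E_\nu T$.

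We use the standard properties of this splitting (Meyn and Tweedie, 2009; Roberts and Tweedie, 1999). The cycles between regeneration times are i.i.d. and start from $\nu$. The drift inequality gives $\mathbb P_x(T>t)\le K(1+|x|^s)e^{-ct}$, and hence
$$\mathbb E_xT^q\le K_q\log^q(2+|x|),\qquad q>0. \tag{2.1}$$
For bounded or nonnegative functionals $\Phi$,
$$\mathbb E_\nu\sum_{0\le t<T}\Phi(X_t,\dots,X_{T-1})=\tau\,\mathbb E\,\Phi(X_0,\dots,X_{T-1}), \tag{2.2}$$
where $X_0\sim\pi$ on the right. Put $h(x)=1+|x|^\eta$, with $\eta\in(0,1)$. For small $\eta$, $h(X_0)$ has a finite moment of any prescribed order.

The next lemma shows that a tail bound already implies a drift condition.

**Lemma 2.5.** *Let $f$ be a nonzero quadratic form with $\mathbb P(|f(X_0)|>x)=O(x^{-\beta}\log^\gamma x)$, where $\beta>0$ and $\gamma\ge0$. There is a vector $W$ of polynomials, with first coordinate $f$ and $W(0)=0$, such that $|W(X_0)|$ obeys the same tail bound and*
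$$W(X_t)=G_tW(X_{t-1})+W(Q_t). \tag{2.3}$$
*Here $G_t$ is a polynomial in $(m_t,Q_t)$ that vanishes when $m_t=0$. For each $0<p<\beta$ there are $\epsilon_k\to0$ with*
$$\mathbb E_x\Big(\sum_{k\le t<T}|W(X_t)|\Big)^p\le\epsilon_k|W(x)|^p+Kh(x)^p,\qquad k\ge0. \tag{2.4}$$

*Proof.* Let $\mathcal V$ be the vector space of polynomials $g$ of degree at most two for which $g(X_0)$ obeys the tail bound. For $g\in\mathcal V$, expand
$$g(M_1x+Q_1)=\sum_jq_j(m_1,Q_1)g_j(x),$$
with distinct monomials $q_j$. A nonzero polynomial in $(m_1,Q_1)$ is a.s. nonzero. By compactness, $\mathbb P(|\sum_ju_jq_j|\ge c|u|)\ge1/2$ for all vectors $u$. Conditioning on $X_0$ gives
$$\mathbb P(|g_j(X_0)|>x)\le2\,\mathbb P(|g(X_1)|>cx),$$
so every $g_j$ lies in $\mathcal V$. Take for $W$ a basis of $\{g\in\mathcal V:g(0)=0\}$ that starts with $f$. Then (2.3) holds, and $G_t=0$ when $m_t=0$.

Write $G^{(t)}=G_t\cdots G_1$, and let $p<p'<\beta$. Run a second chain $(X_t')$ with the same innovations from an independent $X_0'\sim\pi$. The difference
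$$W(X_t)-W(X_t')=G^{(t)}\big(W(X_0)-W(X_0')\big)$$
tends to zero in probability by (1.3). It is bounded in $L^{p'}$, so it tends to zero in $L^p$.

Since $\pi$ has a density, $W(X_0)$ is not concentrated on an affine hyperplane. Thus $\mathbb E|G(W(X_0)-W(X_0'))|^p\ge c\|G\|^p$ for all matrices $G$. It follows that $\mathbb E\|G^{(t)}\|^p\to0$, and by submultiplicativity the decay is geometric.

Finally, $W(X_t)=G^{(t)}W(X_0)+W(X_t^0)$ for any initial value. Taking $X_0\sim\pi$ shows that $W(X_t^0)$ is bounded in $L^{p'}$. Hence $W^*=\sup_t(t+1)^{-2/p'}|W(X_t^0)|$ belongs to $L^{p'}$. Under $\mathbb P_x$, the sum in (2.4) is at most
$$|W(x)|\sum_{t\ge k}\|G^{(t)}\|+T^{1+2/p'}W^*.$$
Hölder's inequality and (2.1) complete the proof. ∎

## 3 Regular variation of quadratic forms

### 3.1 Definitions and the dense case

To a *pair* $(\beta,\gamma)\in(0,\infty)\times[0,\infty)$ we attach the scale
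$$a_n=(n\log^\gamma n)^{1/\beta},\qquad n\ge3\text{ real}.$$
A real or complex random vector $U$ is *regularly varying with pairs* $(\beta_r,\gamma_r)$ if $n\mathbb Eg(U/a_n)$ converges for every $g\in\mathcal G$, where $a_n=(a_{n,r})_r$.

Since $a_{un,r}/a_{n,r}\to u^{1/\beta_r}$, no mass escapes to infinity. The limit is therefore $\int g\,d\mu$ for a measure $\mu$, possibly null, which is homogeneous of order $-1$ under the dilations $z\mapsto(u^{1/\beta_r}z_r)_r$. The convergence extends to bounded continuous functions that vanish near $0$. A real coordinate satisfies
$$\mathbb P(\pm U_r>x)=(c_\pm+o(1))\,x^{-\beta_r}\log^{\gamma_r}x,\qquad c_\pm\ge0. \tag{3.1}$$
We call the $r$th pair *exact* if $\mu(z_r\ne0)>0$.

We need a version of Breiman's lemma. Suppose that $(B_n,B_n')$ is independent of $U$, that $B_n\to B$ a.s., and that $\|B_n\|\le\zeta$ and $|B_n'|\le\zeta n^{-c}$. Then
$$n\mathbb Eg\big(B_n(U/a_n)+B_n'\big)\to\mathbb E\int g(Bz)\,\mu(dz),\qquad g\in\mathcal G. \tag{3.2}$$
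This follows by conditioning and dominated convergence, because $n\mathbb P(|U_r|>\epsilon a_{n,r})\le K\epsilon^{-\beta_r}$ for $\epsilon\le1$.

Let $f=(f_r)_r$ be a finite family of nonzero real quadratic forms, each with a pair $(\beta_r,\gamma_r)$.

**Condition R.** For every $k\ge0$, the vector $(f(X_0),\dots,f(X_k))$ is regularly varying with these pairs.

We denote its limit measure by $\mu_k$, and the coordinates by $z_t=(z_{t,r})_r$.

**Example 3.1 (VSRV processes).** The process is VSRV in the sense of PW if $(X_0,\dots,X_k)$ is regularly varying with exact pairs $(\alpha_i,0)$ for every $k$. This agrees with their formulation through the tail process, by Theorem 2.1 of Basrak and Segers (2009) applied to $(\operatorname{sign}(X_{t,i})|X_{t,i}|^{\alpha_i})_i$. By continuous mapping, the forms $x_ix_j$ satisfy Condition R with pairs $(\alpha_{ij},0)$. These pairs are exact for $i=j$. □

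**Proposition 3.2.** *In a dense model there is $\alpha>0$ with $\lim_n(\mathbb E\|M_n\cdots M_1\|^\alpha)^{1/n}=1$. Every finite family of nonzero quadratic forms satisfies Condition R with exact pairs $(\alpha/2,0)$.*

*Proof.* The function $k(s)=\lim_n(\mathbb E\|M_n\cdots M_1\|^s)^{1/n}$ is finite and log-convex. It is less than one for small $s$, and $k(s)\ge\mathbb E|\det M_1|^{s/d}\to\infty$. So $\alpha$ exists. As a nonzero polynomial in Gaussian variables, $\det M_1$ has a finite negative moment. Hence Theorem A.1 applies, and $X_0$ is regularly varying with pairs $(\alpha,0)$ and a nonzero limit measure $\mu$.

By (3.2) and continuous mapping, Condition R holds. Also by (3.2), $\mu=\mathbb E\mu(M_1^{-1}\cdot)$. The space of forms that vanish $\mu$-a.e. is therefore invariant under the span of the $A_k$, and hence under $GL(d,\mathbb R)$. This group acts irreducibly on quadratic forms, and the space does not contain $|x|^2$. So the space is $\{0\}$. ∎

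### 3.2 Diagonalizable models

For the rest of Section 3 the model is diagonalizable. Choose $P\in GL(d,\mathbb C)$ that diagonalizes the $A_k$, with $P=I_d$ in the Diagonal model. Put $Y_t=PX_t$. Then
$$Y_{t,i}=L_{t,i}Y_{t-1,i}+(PQ_t)_i,$$
where $L_{t,i}$ is a nonzero linear function of $m_t$. Write $L_i=L_{1,i}$. Condition (1.3) says that $\mathbb E\log|L_i|<0$ for all $i$. By convexity there are unique positive numbers $\alpha_i$ and $\kappa_{ij}$ with
$$\mathbb E|L_i|^{\alpha_i}=1,\qquad\mathbb E|L_iL_j|^{\kappa_{ij}}=1.$$

If $\alpha_i=\alpha_j$, the Gaussian correlation inequality gives $\mathbb E|L_iL_j|^{\alpha_i}\ge1$, so $\kappa_{ij}\le\alpha_i$. After ordering the factors so that $\alpha_i\le\alpha_j$, each product $Y_iY_j$ is thus of exactly one of three types.

| Type | Condition | Pair | Driver |
|---|---|---|---|
| I | $\kappa_{ij}<\alpha_i$ | $(\kappa_{ij},0)$ | $\lvert L_iL_j\rvert^{\kappa_{ij}}$ |
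| II | $\kappa_{ij}>\alpha_i$, which forces $\alpha_i<\alpha_j$ | $(\alpha_i,0)$ | $\lvert L_i\rvert^{\alpha_i}$ |
| III | $\kappa_{ij}=\alpha_i$ | $(\alpha_i,1)$ | – |

Squares are of type I, since $\kappa_{ii}=\alpha_i/2$. We also give the monomial $Y_i$ type I, pair $(\alpha_i,0)$ and driver $|L_i|^{\alpha_i}$.

Two monomials are *equivalent* if they have a.s. equal drivers, or if both are of type III and have the same unordered set $\{|L_i|,|L_j|\}$.

A nonzero quadratic form can be written uniquely as $\sum_{i\le j}b_{ij}y_iy_j$, with $y=Px$. Its pair is defined as the one with the largest scale among the pairs of the products with $b_{ij}\ne0$.

**Theorem 3.3.** *In a diagonalizable model, every finite family of nonzero quadratic forms satisfies Condition R with these pairs, and all the pairs are exact.*

*In the Diagonal model, let $f_r$ and $f_{r'}$ be two of the products $x_ix_j$. If they are equivalent, then $\mu_0(z_{0,r}z_{0,r'}\ne0)>0$. Otherwise $\mu_k(z_{s,r}z_{t,r'}\ne0)=0$ for all $s,t\le k$.*

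In particular, (1.4) holds. The proof rests on two lemmas.

### 3.3 Implicit renewal and mixed moments

Let $N=\operatorname{diag}(N_1,\dots,N_p)$, where each $N_r$ is a continuous, a.s. nonzero function of $m_1$, positively homogeneous of positive degree. Suppose that $|N_r|^{\beta_r}=D$ for all $r$, with $\mathbb ED=1$. Let $U_0$ be independent of $m_1$, and let $U_1=NU_0+\Delta$ have the same law as $U_0$.

Put $\delta_uz=(e^{-u/\beta_r}z_r)_r$ and $\|z\|_\beta=\max_r|z_r|^{\beta_r}$. For $g\in\mathcal G$ and $\varepsilon$ in the torus $\mathbb T^p$ of diagonal unitary matrices, define
$$\psi_g(u,\varepsilon)=e^u\,\mathbb E\big[g(\varepsilon\delta_uU_1)-g(\varepsilon\delta_uNU_0)\big].$$

**Lemma 3.4.**

*(a) If $\mathbb E\|\Delta\|_\beta^{1+\delta}<\infty$ for some $\delta>0$ and $\mathbb E\|U_0\|_\beta^q<\infty$ for all $q\in(0,1)$, then $U_0$ is regularly varying with pairs $(\beta_r,0)$.*

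*(b) If $\psi_g(u,\cdot)$ converges uniformly as $u\to\infty$ for every $g\in\mathcal G$, then $U_0$ is regularly varying with pairs $(\beta_r,1)$.*

*Proof.* Under the probability $D\cdot\mathbb P$, consider the random walk on $\mathbb R\times\mathbb T^p$ with step $(\log D,(N_r/|N_r|)_r)$. Let $\mathcal U$ be its renewal measure. Rescaling $m_1$ shifts $\log D$ and leaves the phases unchanged. Hence the support of the step generates a closed group $\mathbb R\times\mathbb K$, with $\mathbb K$ compact.

The first coordinate is non-arithmetic, with mean $\mathbb E[D\log D]\in(0,\infty)$. So $\mathcal U$ is uniformly bounded on unit strips. Also $\mathcal U((-\infty,0]\times\mathbb K)\le\sum_k(\mathbb ED^{1/2})^k<\infty$. By the Choquet–Deny theorem, every vague limit point of $\mathcal U(u+\cdot)$ as $u\to\infty$ is a Haar measure on $\mathbb R\times\mathbb K$. Blackwell's theorem fixes its normalization, so these translates converge.

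Products of independent copies of $N$ tend to zero, since $\mathbb E\log D<0$. Telescoping along these products gives
$$e^u\mathbb Eg(\delta_uU_0)=\int\psi_g(u-v,\varepsilon)\,\mathcal U(dv,d\varepsilon). \tag{3.3}$$
The function $\psi_g$ is continuous and $|\psi_g|\le Ke^u$. In both cases it is also bounded, as shown next for (a), so the integral converges absolutely.

For (a), choose $0<a<\min(1,\min_r1/\beta_r)$ and $1-a<b<1-a/(1+\delta)$. The difference defining $\psi_g$ vanishes unless one of its two arguments is outside a fixed neighbourhood of $0$. It is therefore at most
$$K\big(e^{-u}\|\Delta\|_\beta\big)^a\big(e^{-u}(\|U_1\|_\beta+\|NU_0\|_\beta)\big)^b.$$
By Hölder's inequality, $|\psi_g|\le Ke^{-(a+b-1)u}$. Thus $\psi_g$ decays exponentially in both directions, and (3.3) converges.

For (b), the convergence of the translates of $\mathcal U$ shows that (3.3), divided by $u$, converges. Take $e^u=n\log n$. ∎

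For $s\in[0,\infty)^d$ write $[y]^s=\prod_i|y_i|^{s_i}$ and $\phi(s)=\mathbb E[L]^s$, where $L=(L_i)_i$. A *face* of $s$ is a nonzero vector $s_I$ obtained by setting the coordinates outside a set $I$ to zero; $s$ itself is included. We call $s$ *admissible* if $\phi\le1$ on all its faces. A face is *critical* if $\phi=1$ there.

**Lemma 3.5.** *Let $s\ne0$ be admissible, and let $F_s=\prod_i(1+|Y_{0,i}|)^{s_i}$.*

*(a) If no face is critical, then $\mathbb EF_s^{1+\delta}<\infty$ for some $\delta>0$.*

*(b) If no critical face is a proper face of another critical face, then $\mathbb P(F_s>x)\le K/x$ for all $x>0$.*

*Proof.* Both hypotheses pass to faces, so it suffices to treat $[Y_0]^s$. We use induction on the size of the support of $s$. Fix $q>\max(1,s_1,\dots,s_d)$, and put $\xi_t=[L_t]^{s/q}$. Subadditivity gives
$$[Y_t]^{s/q}\le\xi_t[Y_{t-1}]^{s/q}+B_t,\qquad B_t=\zeta_t\Big(1+\sum_{s'}[Y_{t-1}]^{s'/q}\Big).$$
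Here $s'$ runs over the proper faces, and $\zeta_t$ is a function of $(m_t,Q_t)$ with all moments. Iterating,
$$[Y_t]^{s/q}\le R_t:=\sum_{k\ge0}\xi_t\cdots\xi_{t-k+1}B_{t-k}.$$
In each term the product is independent of $B_{t-k}$.

In case (a), $B_t\in L^{q'}$ and $\mathbb E\xi_t^{q'}<1$ for some $q'>q$. Minkowski's inequality gives $R_t\in L^{q'}$.

In case (b) with $\phi(s)<1$, $B_t$ belongs to weak $L^q$, which is normable because $q>1$. The $k$th term has norm at most $K\phi(s)^{k/q}$, so $R_t$ belongs to weak $L^q$.

In case (b) with $\phi(s)=1$, no proper face is critical. By (a), $B_t\in L^{q'}$ for some $q'>q$. By Minkowski's inequality, $R_t$ has all moments of order less than $q$. Since $R_1=\xi_1R_0+B_1$, Lemma 3.4(a) gives $\mathbb P(R_0>x)=O(x^{-q})$. ∎

### 3.4 Proof of Theorem 3.3

Write the monomials of degree one and two as $Y^w$, with $w\in\{0,1,2\}^d$ and pairs $(\beta_w,\gamma_w)$. Let $\mathbf 1_i$ be the $i$th unit vector. By construction, $\beta_ww$ is admissible. In types I and II it has a single critical face $s$, and $[L]^s$ is the driver. It has two nested critical faces exactly in type III.

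**Step 1: type I.** Fix a driver $D$. Let $U_t$ list the type I monomials with this driver, so that $U_1=NU_0+\Delta$. For a product $Y_iY_j$, the remainder is at most $\zeta(1+|Y_{0,i}|+|Y_{0,j}|)$. By Lemma 3.5(a), it has all moments of order less than $\alpha_i\wedge\alpha_j$, and $\alpha_i\wedge\alpha_j>\kappa_{ij}$. The same lemma gives the required moments of $U_0$. By Lemma 3.4(a), $U_0$ is regularly varying.

We need a stronger statement. Let $J_D$ be the set of $j$ such that $\mathbb E[D|L_j|^q]<1$ for some $q>0$. By convexity, this then holds for all small $q>0$. We claim that
$$n\mathbb Eg(U_0/a_n,Y_{0,J_D})\ \text{ converges to the integral of $g$ against a measure} \tag{3.4}$$
for all bounded continuous $g(z,y)$ that vanish for $z$ near $0$.

Let $j\in J_D$, and let $Y^w$ be a coordinate of $U$. For small $q$, the vector $\beta_ww+q\mathbf 1_j$ is admissible with at most one critical face. Lemma 3.5(b) gives
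$$\mathbb P(\|U_0\|_\beta|Y_{0,j}|^q>x)\le K/x. \tag{3.5}$$
This provides tightness in $y$, so we may assume that $g$ is Lipschitz. Let $g$ vanish for $\|z\|_\beta\le\epsilon$.

By stationarity, we may evaluate (3.4) at time $k$. Use a superscript $(k)$ for products over the times $1,\dots,k$, and put $Y^0_k=PX_k^0$. For fixed $k$, replacing $U_k$ by $N^{(k)}U_0$ changes (3.4) by $o(1)$, by the moment bound on the remainders. Next, $Y_{k,j}=L_j^{(k)}Y_{0,j}+Y^0_{k,j}$. For any $\epsilon'>0$, replacing $Y_{k,j}$ by $Y^0_{k,j}$ costs at most
$$K\epsilon'n\mathbb P\big(D^{(k)}\|U_0\|_\beta>\epsilon n\big)+K\sum_{j\in J_D}n\mathbb P\big(D^{(k)}|L_j^{(k)}|^q\|U_0\|_\beta|Y_{0,j}|^q>\epsilon(\epsilon')^qn\big).$$
By (3.5) and $\mathbb ED^{(k)}=1$, this is at most
$$K\epsilon'+K_{\epsilon'}\sum_{j\in J_D}\big(\mathbb E[D|L_j|^q]\big)^k.$$
The remaining expression $n\mathbb Eg(N^{(k)}U_0/a_n,Y^0_{k,J_D})$ converges, by conditioning on the innovations at times $1,\dots,k$ and dominated convergence. Letting $k\to\infty$ and then $\epsilon'\to0$ proves (3.4).

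**Step 2: type II.** Let $Y_iY_j$ be of type II with driver $D=|L_i|^{\alpha_i}$. Then $Y_i$ is a coordinate of $U$, and $j\in J_D$. For small $\theta>0$, Lemma 3.5(b) applies to $\alpha_i\mathbf 1_i+\alpha_i(1+\theta)\mathbf 1_j$. With $x=n^{1/\alpha_i}$, it gives
$$n\mathbb P\big(|Y_{0,i}Y_{0,j}|>\epsilon x,\ |Y_{0,i}|\le\delta x\big)\le n\mathbb P\big(|Y_{0,i}||Y_{0,j}|^{1+\theta}>\epsilon x(\epsilon/\delta)^\theta\big)\le K_\epsilon\delta^{\theta\alpha_i}.$$
Apply (3.4) to $g(z,(z_iy_j))$, multiplied by a continuous cutoff that removes $|z|\le\delta$. Letting $\delta\to0$ shows that the whole equivalence class with driver $D$ is regularly varying.

**Step 3: type III.** Let $\alpha=\alpha_i=\kappa_{ij}\le\alpha_j$. Let $I$ and $J$ be the sets of indices $k$ with $|L_k|=|L_i|$ and $|L_k|=|L_j|$ a.s., respectively. They are disjoint, because $\kappa_{ii}<\alpha_i$. The equivalence class is $U_t=Y_{t,I}\otimes Y_{t,J}$, with multiplier $N=L_I\otimes L_J$. We verify the hypothesis of Lemma 3.4(b).

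Put $x=e^{u/\alpha}$, $\rho=1+|Y_{0,I}|$ and $\rho'=1+|Y_{0,J}|$. Then $|\Delta|\le\zeta(\rho+\rho')$ and $|U_1|+|NU_0|\le\zeta\rho\rho'$. Conditionally on $Y_0$, the mean absolute value of the difference in $\psi_g$ is at most
$$K\,\frac{\rho+\rho'}x\,\min\{1,(\rho\rho'/x)^\alpha\}.$$

First consider the event $\{|Y_{0,I}|,|Y_{0,J}|\le\delta x\}$. For large $x$, the bound there is at most $K\min\{\delta,(R/x)^{1+\alpha}\}$, where
$$R=\rho(\rho')^\theta+\rho^\theta\rho',\qquad\theta=\alpha/(1+\alpha).$$
Strict convexity gives $\mathbb E|L_i|^\alpha|L_j|^{\theta\alpha}<1$ and $\mathbb E|L_i|^{\theta\alpha}|L_j|^\alpha<1$. By Lemma 3.5, $\mathbb P(R>y)\le Ky^{-\alpha}$. Hence this event contributes at most $K\delta^{1/(1+\alpha)}$ to $|\psi_g|$, uniformly in $\varepsilon$.

Next consider $\{|Y_{0,I}|>\delta x\}$. Write $\tilde Q=PQ_1$. The conditional mean of the difference equals
$$\mathbb E\Big[g\big(\varepsilon((L_Iz+\tilde Q_I/x)\otimes(L_Jy+\tilde Q_J))\big)-g\big(\varepsilon(L_Iz\otimes L_Jy)\big)\Big]$$
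at $(z,y)=(Y_{0,I}/x,Y_{0,J})$. This function is bounded, and as $x\to\infty$ it converges locally uniformly in $(z,y,\varepsilon)$ to a continuous function. We have $J\subset J_D$ for $D=|L_i|^\alpha$, and the boundary $|z|=\delta$ is null by homogeneity. So (3.4) shows that the contribution of this event converges, uniformly in $\varepsilon$.

The event $\{|Y_{0,J}|>\delta x\}$ has probability $o(x^{-\alpha})$ if $\alpha_j>\alpha$. If $\alpha_j=\alpha$, it is treated symmetrically. The intersection of the two events has probability $o(x^{-\alpha})$, by the tightness in (3.4).

Letting $\delta\to0$ shows that $\psi_g(u,\cdot)$ is uniformly Cauchy. Hence the class is regularly varying with pairs $(\alpha,1)$.

**Step 4: different classes.** Let $Y^w$ and $Y^{w'}$ be inequivalent, and put $s=(\beta_ww+\beta_{w'}w')/2$. By the Cauchy–Schwarz inequality, $s$ is admissible. A face $s_I$ can be critical only if
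$$[L]^{\beta_ww_I}=[L]^{\beta_{w'}w'_I}=[L]^{s_I}\quad\text{a.s.},$$
in which case $\beta_ww_I$ and $\beta_{w'}w'_I$ are both critical faces.

If $\gamma_w=\gamma_{w'}=0$, this would make the drivers equal. So Lemma 3.5(a) applies.

In the remaining cases, suppose that $s$ had two nested critical faces. Comparing degrees of homogeneity in $m_1$, both $\beta_ww$ and $\beta_{w'}w'$ would have two nested critical faces, and $\beta_w=\beta_{w'}$. Both monomials would be of type III, with $|L_i|=|L_{i'}|$ and $|L_iL_j|=|L_{i'}L_{j'}|$. This contradicts inequivalence. So Lemma 3.5(b) applies.

In either case, for every $\epsilon>0$,
$$\mathbb P\big(|Y_0^w|>\epsilon a_{n,w},\ |Y_0^{w'}|>\epsilon a_{n,w'}\big)\le\mathbb P\big(F_s>cn\log^{(\gamma_w+\gamma_{w'})/2}n\big)=o(1/n).$$
Together with Steps 1–3, this shows that the vector $\mathbf Y_0$ of all monomials is regularly varying. Its limit measure is carried by the union of the coordinate subspaces of the classes.

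**Step 5: the process.** We have
$$Y_{t,i}Y_{t,j}=\big(L_i^{(t)}Y_{0,i}+Y^0_{t,i}\big)\big(L_j^{(t)}Y_{0,j}+Y^0_{t,j}\big).$$
The ratio of the scale of $Y_i$ to that of $Y_iY_j$ tends to zero, unless the product is of type II and $\alpha_i<\alpha_j$. In that case the ratio is one and the two monomials are equivalent. Likewise, the scale of a product occurring in a form is either equal to the scale of the form or negligible against it.

Hence $(f(X_t)/a_n)_{t\le k}$ has the form required in (3.2), with $U=\mathbf Y_0$. This proves Condition R. In the limit, $Y_{t,i}Y_{t,j}$ depends only on coordinates of $\mathbf Y_0$ in its own class. This proves the assertion about inequivalent products.

**Step 6: exactness.** Put
$$v_i^2=\sum_{k\ge0}|L_{0,i}\cdots L_{-k+1,i}|^2\ge1,\qquad\Upsilon=P^{-1}\operatorname{diag}(v_1,\dots,v_d)P.$$
The matrix $\Upsilon$ acts on each joint eigenspace by a real scalar, which is the same on conjugate eigenspaces. So $\Upsilon$ is real.

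Conditionally on the sequence $(m_t)$, the vector $\xi=\Upsilon^{-1}X_0$ is real, centered and Gaussian, and $Y_{0,i}=v_i(P\xi)_i$. Its conditional covariance satisfies
$$P\operatorname{Cov}(\xi)P^*=\sum_kE_kPCP^*E_k^*,$$
with diagonal matrices $E_k$ such that $\sum_kE_kE_k^*=I_d$. Thus $\operatorname{Cov}(\xi)$ lies in a fixed compact set of positive definite matrices.

The polynomials $(P\xi)_i(P\xi)_j$, $i\le j$, are linearly independent. By compactness, with conditional probability at least $1/2$,
$$|Y_{0,i}|\ge cv_i\ \text{ for all }i,\qquad\Big|\sum_{i\le j}b_{ij}Y_{0,i}Y_{0,j}\Big|\ge c\max_{i\le j}|b_{ij}|v_iv_j. \tag{3.6}$$
Exactness therefore follows once we show, for each product and its scale, that
$$\limsup_n\,n\mathbb P(v_iv_j>a_n)>0. \tag{3.7}$$

In types I and II, with pair $(\beta,0)$ and driver $D$, the variable $(v_iv_j)^\beta$ dominates $\sup_kD_0\cdots D_{-k+1}$, where $D_t$ is the driver at time $t$. The Cramér–Lundberg estimate gives (3.7). The lower bound is common to the whole class, so (3.6) also gives the assertion about equivalent products.

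In type III, $v_iv_j$ is the same for all members of the class, so only (3.7) remains. Let $\alpha=\alpha_i\le\alpha_j$, and let $q\uparrow\alpha$. By (3.6), the bounds of Lemma 3.5 also hold for $[v]^s$. Thus
$$\mathbb E(v_iv_j)^q<\infty,\qquad\mathbb E(v_iv_j^{1/2})^q\le K/(\alpha-q).$$
The Cramér–Lundberg estimate gives $\mathbb Ev_i^q\ge c/(\alpha-q)$. Hence $\mathbb E[v_i^q;v_j\le\ell]\ge c/(\alpha-q)$ for a large fixed $\ell$.

The vector $(v_k^2)_k$ has the same law as $(1+|L_k|^2v_k^2)_k$, with $L$ independent of $v$. Therefore
$$\begin{aligned}(1-\mathbb E|L_iL_j|^q)\,\mathbb E(v_iv_j)^q&\ge\mathbb E\Big[|L_iv_i|^q\big((1+|L_jv_j|^2)^{q/2}-|L_jv_j|^q\big)\Big]\\&\ge c\,\mathbb E\big[|L_i|^q;|L_j|\le1\big]\,\mathbb E[v_i^q;v_j\le\ell].\end{aligned}$$
Since $1-\mathbb E|L_iL_j|^q\le K(\alpha-q)$, we obtain $\mathbb E(v_iv_j)^q\ge c(\alpha-q)^{-2}$.

If (3.7) failed, we would have $\mathbb P(v_iv_j>x)=o(x^{-\alpha}\log x)$. This would give $\mathbb E(v_iv_j)^q=o((\alpha-q)^{-2})$, a contradiction. ∎

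## 4 Sample covariances

### 4.1 Sums over a cycle

The coefficient matrices are now arbitrary, subject to (1.3), and $f$ satisfies Condition R. Let $W_r$ be given by Lemma 2.5 for $f_r$, and put $V_r=|W_r|+h$ and $\beta_*=\max_r\beta_r$. Choose $\eta$ so that $\mathbb Eh(X_0)^{\beta_*+1}<\infty$. Then $V_r(X_0)$ has tail $O(x^{-\beta_r}\log^{\gamma_r}x)$. Define
$$\xi=f(X_0)/a_n,\qquad\rho=\sum_{1\le t<T}f(X_t)/a_n,\qquad\rho_k=\sum_{t=1}^kf(X_t)/a_n.$$

**Lemma 4.1.** *Let $G\in\mathcal G$ satisfy $G(0,\cdot)=0$. Then the following limits exist and are equal:*
$$\lim_nn\mathbb EG(\xi,\rho)=\lim_k\int G(z_0,z_1+\dots+z_k)\,d\mu_k.$$

*Proof.* By Condition R, it suffices to show that
$$\lim_k\limsup_n\,n\mathbb E|G(\xi,\rho)-G(\xi,\rho_k)|=0.$$
For small $\epsilon$, the difference is at most
$$K\min(\epsilon,|\xi|)1\{|\xi|+|\rho|>c\}+K\min(1,|\xi|)1\{|\rho-\rho_k|>\epsilon\}, \tag{4.1}$$
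where $c$ and $K$ depend only on $G$.

Put $\Theta=\max_r(V_r(X_0)/a_{n,r})^{\beta_r}$ and $\bar\Theta=\Theta\wedge1$. Define $\Theta_h$ like $\Theta$, with $h$ in place of $V_r$. We have $n\mathbb P(\Theta>u)\le K/u$ for $u\le1$, so
$$\sup_nn\mathbb E\bar\Theta^\lambda<\infty\qquad\text{for every }\lambda>1.$$
Also $\min(1,|\xi|)\le K\bar\Theta^{1/\beta_*}$. Choose $\theta\in(0,1)$ with $\theta+1/(2\beta_*)>1$.

By (2.4) with $p=\theta\beta_r$, we have $\mathbb P(|\xi|+|\rho|>c\mid X_0)\le K\bar\Theta^\theta$. Since $\min(\epsilon,|\xi|)\le K\epsilon^{1/2}\bar\Theta^{1/(2\beta_*)}$, the first term of (4.1) has mean at most $K\epsilon^{1/2}/n$.

The difference $\rho-\rho_k$ involves the times $k<t<T$ or the times $T\le t\le k$. The sum of $|f(X_t)|$ over $T\le t\le T+k$ is independent of $X_0$ and has all moments. So (2.4) gives, for some $\epsilon_k\to0$,
$$\mathbb P(|\rho-\rho_k|>\epsilon\mid X_0)\le K_\epsilon\epsilon_k\Theta^\theta+K_{\epsilon,k}\Theta_h^\theta.$$
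Put $\lambda=\theta+1/\beta_*$, and let $\ell\ge1$. By Hölder's inequality, $n$ times the mean of the second term of (4.1) is at most
$$Kn\mathbb P(\Theta>\ell)+K_\epsilon\epsilon_k\ell^\theta n\mathbb E\bar\Theta^\lambda+K_{\epsilon,k}\big(n\mathbb E\bar\Theta^\lambda\big)^{1-\theta/\lambda}\big(n\mathbb E\Theta_h^\lambda\big)^{\theta/\lambda}.$$
Here $n\mathbb E\Theta_h^\lambda=O(n^{1-\lambda})\to0$. Let $n\to\infty$, $k\to\infty$, $\ell\to\infty$ and $\epsilon\to0$, in this order. ∎

Let $S=\sum_{0\le t<T}f(X_t)$ under $\mathbb P_\nu$. Telescoping and (2.2) give, for bounded $g$ with $g(0)=0$,
$$\tau^{-1}\mathbb E_\nu g(S/a_n)=\mathbb E[g(\xi+\rho)-g(\rho)]. \tag{4.2}$$
By Lemma 4.1, $S$ is regularly varying with the pairs of $f$. Its limit measure is $\tau\Lambda$, where
$$\int g\,d\Lambda=\lim_k\int\big[g(z_0+\dots+z_k)-g(z_1+\dots+z_k)\big]\,d\mu_k,\qquad g\in\mathcal G. \tag{4.3}$$

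Large values could in principle cancel within a cycle. The next result excludes this. It uses the fact that $M_t$ can be arbitrarily small.

**Proposition 4.2.** *Let $I$ be a nonempty set of indices. If $\mu_0(z_{0,r}\ne0\text{ for all }r\in I)>0$, then $\Lambda(z_r\ne0\text{ for all }r\in I)>0$.*

*Proof.* Below, $n$ is large and conditions involving $r$ are imposed for all $r\in I$. We start with two observations.

First, given $\ell,\epsilon>0$, there is $\delta>0$ such that
$$V_r(y)\le\ell a_{n,r}\quad\Longrightarrow\quad\mathbb P_y\Big(\sum_{1\le t<T}|W_r(X_t)|\le\epsilon a_{n,r}\Big)\ge\delta. \tag{4.4}$$
Indeed, let $\epsilon'>0$. If $|Q_1|\le1$ and $m_1$ is small enough, then (2.3) gives $V_r(X_1)\le\epsilon'V_r(y)+K$. This event has positive probability, not depending on $y$. For small $\epsilon'$, the Markov property and (2.4) bound the conditional probability of failure in (4.4) by $1/2$.

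Second, write $f_r(x)=x^\top F_rx$ with $F_r$ symmetric, and put $\sigma_r(y)=\|H(y)^{1/2}F_rH(y)^{1/2}\|$. By (1.1), under $\mathbb P_y$ the variable $f_r(X_1)/\sigma_r(y)$ has the law of $Z_1^\top FZ_1$ for a symmetric $F$ of norm one. These laws are atomless and form a compact set. Hence
$$\sup_{y,u}\,\mathbb P_y\big(|f_r(X_1)-u|\le\epsilon\sigma_r(y)\big)\to0\qquad\text{as }\epsilon\to0. \tag{4.5}$$
In particular, $\sigma_r(y)\le K\mathbb E_y|f_r(X_1)|\le K(1+|W_r(y)|)$.

By hypothesis, for some $\epsilon_1>0$ the event $\{|f_r(X_1)|>\epsilon_1a_{n,r}\text{ for all }r\in I\}$ has probability at least $c/n$. For each $r$, Markov's inequality and the tail bound on $W_r(X_0)$ give
$$\mathbb P\big(|f_r(X_1)|>\epsilon_1a_{n,r},\ \sigma_r(X_0)\le\epsilon a_{n,r}\big)\le K\,\mathbb E\min\{\epsilon,\sigma_r(X_0)/a_{n,r}\}^{\beta_r+1}\le K\epsilon/n.$$
So for small $\epsilon$ and large $\ell$, the set
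$$\mathcal A_n=\{y:\sigma_r(y)>\epsilon a_{n,r},\ V_r(y)\le\ell a_{n,r}\text{ for all }r\in I\}$$
satisfies $\pi(\mathcal A_n)\ge c/n$.

By (4.4), a chain started in $\mathcal A_n$ makes no further visit to $\mathcal A_n$ before $T$ with probability bounded below. Apply (2.2) to the indicator of a last visit. It follows that a cycle visits $\mathcal A_n$ with probability at least $c/n$.

Let $\varsigma$ be the first such visit. Since $\mathcal A_n$ is disjoint from $\mathsf B$, we have $\varsigma+1<T$. By (4.5) and $\mathbb E_yV_r(X_1)\le KV_r(y)$, there are $\epsilon_2,\ell_2>0$ such that, with conditional probability at least $1/2$,
$$\Big|\sum_{t\le\varsigma+1}f_r(X_t)\Big|>2\epsilon_2a_{n,r},\qquad V_r(X_{\varsigma+1})\le\ell_2a_{n,r}.$$
Now apply (4.4) at time $\varsigma+1$. We obtain $\mathbb P_\nu(|S_r|>\epsilon_2a_{n,r}\text{ for all }r\in I)\ge c/n$. ∎

### 4.2 Limit theorems

For a form $f_r$ with pair $(\beta_r,\gamma_r)$, define the norming and centering constants
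$$b_{n,r}=\begin{cases}(n\log^{\gamma_r}n)^{1/\beta_r},&\beta_r<2,\\(n\log^{\gamma_r+1}n)^{1/2},&\beta_r=2,\\n^{1/2},&\beta_r>2,\end{cases}\qquad\bar f_{n,r}=\begin{cases}0,&\beta_r<1,\\\mathbb E\big[f_r(X_0);|f_r(X_0)|\le b_{n,r}\big],&\beta_r=1,\\\mathbb Ef_r(X_0),&\beta_r>1.\end{cases}$$

**Theorem 4.3.** *Assume (1.3) and Condition R. Then*
$$\Big(b_{n,r}^{-1}\sum_{t=1}^n\big(f_r(X_t)-\bar f_{n,r}\big)\Big)_r\xrightarrow{d}(\mathcal S_r)_r.$$
*The subvector with $\beta_r\ge2$ is centered Gaussian, and it is independent of the subvector with $\beta_r<2$. The latter is infinitely divisible without Gaussian part, and its Lévy measure is the projection of $\Lambda$ in (4.3). Each $\mathcal S_r$ is $(\beta_r\wedge2)$-stable. It is non-degenerate if the pair is exact or if $\beta_r>2$.*

*Proof.* Let $\tilde S_r=S_r$ if $\beta_r\le2$, and $\tilde S_r=S_r-T\,\mathbb Ef_r(X_0)$ if $\beta_r>2$. In the second case $\tilde S_r$ has mean zero by (2.2), and a finite moment of some order greater than two. Put $U_n=\tilde S/b_n$, and let $\chi$ clip each coordinate to $[-1,1]$. We apply Theorem A.2 to $\lfloor n/\tau\rfloor$ independent copies of $U_n$.

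*Tails.* If $\beta_r\ge2$, then $b_{n,r}/a_{n,r}\to\infty$, so $n\mathbb P_\nu(|U_{n,r}|>\epsilon)\to0$. Hence (4.3) gives condition (i) of Theorem A.2, with the stated Lévy measure.

*Covariances.* The bound (3.1) for $S$ gives $n(\mathbb E_\nu\chi(U_{n,r}))^2\to0$ for every $r$. So it suffices to consider second moments. If $\beta_r<2$, then
$$n\mathbb E_\nu\big[U_{n,r}^2;|U_{n,r}|\le\epsilon\big]\le K\epsilon^{2-\beta_r}.$$
By the Cauchy–Schwarz inequality and the boundedness of the remaining second moments, verified below, such a coordinate contributes nothing to the Gaussian covariance $\Sigma$.

If $\beta_r,\beta_{r'}>2$, the limit is $\Sigma_{rr'}=\tau^{-1}\mathbb E_\nu\tilde S_r\tilde S_{r'}$. If $\beta_r=2<\beta_{r'}$, then $\tilde S_r\tilde S_{r'}$ is integrable and $\Sigma_{rr'}=0$.

Finally let $\beta_r=\beta_{r'}=2$, and put $\bar\gamma=(\gamma_r+\gamma_{r'})/2$. By continuous mapping, $S_rS_{r'}$ is regularly varying with pair $(1,\bar\gamma)$. Let $c_\pm$ be its constants in (3.1). Put $y=b_{n,r}b_{n,r'}=n\log^{\bar\gamma+1}n$. Outside an event of probability $o(1/n)$, we have $\chi(U_{n,r})\chi(U_{n,r'})=\chi(S_rS_{r'}/y)$. Moreover,
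$$n\mathbb E_\nu\chi(S_rS_{r'}/y)=\frac ny\int_0^y\big[\mathbb P_\nu(S_rS_{r'}>x)-\mathbb P_\nu(S_rS_{r'}<-x)\big]dx\to\frac{c_+-c_-}{\bar\gamma+1}.$$
This proves condition (ii).

*Centering.* For $\beta_r\le2$ we claim that
$$(n/\tau)\,\mathbb E_\nu\chi(U_{n,r})-n\bar f_{n,r}/b_{n,r} \tag{4.6}$$
converges. For $\beta_r\ne1$, this follows by integrating (3.1) and using $\mathbb E_\nu S_r=\tau\mathbb Ef_r(X_0)$ when $\beta_r>1$. The limit is zero for $\beta_r=2$. For $\beta_r=1$, (4.2) shows that (4.6) equals
$$n\mathbb E\big[\chi(\xi_r+\rho_r)-\chi(\rho_r)-\chi(\xi_r)\big]+n\big[\mathbb P(\xi_r>1)-\mathbb P(\xi_r<-1)\big].$$
This converges by Lemma 4.1 and Condition R. For $\beta_r>2$ we have $n\mathbb E_\nu\chi(U_{n,r})\to0$.

*From cycles to time.* Let $N(n)$ count the complete cycles in $[1,n]$, with sums $S^{(j)}$ and lengths $T_j$. Then $N(n)/n\to1/\tau$ a.s. The lengths and sums of the two incomplete pieces are tight, by stationarity. Therefore
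$$\sum_{t=1}^n\big(f(X_t)-\bar f_n\big)=\sum_{j\le N(n)}\big(S^{(j)}-T_j\bar f_n\big)+O_P(1+|\bar f_n|).$$
In a coordinate with $\beta_r\le2$, we may replace $T_j$ by $\tau$, because the error is $O_P(\sqrt n\,|\bar f_{n,r}|)=o_P(b_{n,r})$. The functional convergence in Theorem A.2 allows the random index $N(n)$. This proves the convergence.

The Gaussian part and the Lévy measure involve disjoint coordinates, which gives the independence. Stability of the margins follows from the homogeneity of $\Lambda$.

For $\beta_r\le2$ and an exact pair, non-degeneracy follows from Proposition 4.2 with $I=\{r\}$. For $\beta_r>2$, note that $\mathbb P_\nu(T=1\mid X_0)=\epsilon_0$. On $\{T=1\}$ we have $\tilde S_r=f_r(X_0)-\int f_r\,d\pi$, which is a.s. nonzero. So $\Sigma_{rr}>0$. ∎

We can now state the main result. For $r=(i,j)$ with $i\le j$, let $f_r(x)=x_ix_j$.

**Theorem 4.4.** *Let $(X_t)$ be the stationary solution of (1.1), and assume (1.3). Consider the statement*
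$$\Big(\frac n{b_{n,r}}\big(\Gamma_{n,r}-\bar f_{n,r}\big)\Big)_r\xrightarrow{d}(\mathcal S_r)_r,\qquad\text{with $\mathcal S_r$ stable of index }\beta_r\wedge2. \tag{4.7}$$

*(i) Suppose the model is diagonalizable or dense, as it is for Lebesgue-almost every $(A_1,\dots,A_l)$. Then (4.7) holds with the pairs of Theorem 3.3 or Proposition 3.2, and every $\mathcal S_r$ is non-degenerate.*

*(ii) In the Diagonal model of Example 2.3, the pairs are those in (1.4). Group the entries with $\beta_r<2$ according to the equivalence of Section 3.2. The groups and the Gaussian subvector have mutually independent limits. Any two entries in the same group have dependent limits.*

*(iii) For arbitrary coefficient matrices, suppose that $(X_t)$ is VSRV. Then (4.7) holds with the pairs $(\alpha_{ij},0)$, without any further condition, and the diagonal limits are non-degenerate.*

*Proof.* Parts (i) and (iii) follow from Theorem 4.3, together with Propositions 2.2 and 3.2, Theorem 3.3 and Example 3.1.

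For (ii), let $r$ and $r'$ be inequivalent. Apply (4.3) to
$$g(z)=\min\big\{1,(|z_r|\wedge|z_{r'}|-\epsilon)_+\big\}.$$
By Theorem 3.3 the integrand vanishes $\mu_k$-a.e., so $\Lambda(z_rz_{r'}\ne0)=0$. If $r$ and $r'$ are equivalent, Theorem 3.3 and Proposition 4.2 give $\Lambda(z_rz_{r'}\ne0)>0$. Blocks of an infinitely divisible vector without Gaussian part are independent exactly when the Lévy measure is carried by the union of their coordinate subspaces. ∎

**Example 4.5 (Diagonal BEKK-ARCH, continued).** Hölder's inequality gives $\mathbb E|L_iL_j|^{\alpha_{ij}}\le1$. By homogeneity in $m_1$, equality holds only if $|L_i|=|L_j|$ a.s. The equality used in Example 4.3 of PW is thus restricted to that case. In all other cases $\beta_{ij}>\alpha_{ij}$. If also $\alpha_{ij}\in(0,1)\cup(1,2)$, then Theorem 4.4 shows that the PW normalization gives the limit zero.

Entry $(i,j)$ is asymptotically normal at rate $\sqrt n$ exactly when $\beta_{ij}>2$, that is, when
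$$\Omega_{ii}<1,\qquad\Omega_{jj}<1,\qquad\Omega_{ii}\Omega_{jj}+2\Omega_{ij}^2<1.$$

All three types occur already for $l=1$ and $A_1=\operatorname{diag}(1,a)$, with $0<a<1$. Here $\alpha_1=2<\alpha_2$, and $\kappa=\kappa_{12}$ solves $\mathbb E|am^2|^\kappa=1$ for $m\sim N(0,1)$. The error $\Gamma_{n,12}-C_{12}/(1-a)$ behaves as follows.

| Range | Type | Rate | Limit |
|---|---|---|---|
| $a>3^{-1/2}$ | I | $n^{1-1/\kappa}$ | $\kappa$-stable, $1<\kappa<2$ |
| $a=3^{-1/2}$ | III | $\sqrt n/\log n$ | Gaussian |
| $a<3^{-1/2}$ | II | $\sqrt{n/\log n}$ | Gaussian |

In each case the PW rate $n^{1/2-1/\alpha_2}$ is too slow by a power of $n$.

Dependence can also link entries that share no coordinate. For $l=1$ and $A_1=\operatorname{diag}(6/5,1,5/6)$, the entries $(1,3)$ and $(2,2)$ both have driver $m^2$. Their 1-stable limits are dependent, and they are independent of the limits of the entries $(1,1)$ and $(3,3)$. □

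**Example 4.6 (Similarity and ID BEKK-ARCH, continued).** In both models every entry has the exact pair $(\alpha/2,0)$, where $\alpha$ is the tail index of $X_0$. Theorem 4.4(i) gives non-degenerate limits for all $\alpha>0$. This includes the range $2<\alpha<4$, left open in Examples 4.4 and 4.5 of PW, and the endpoints $\alpha=2$ and $\alpha=4$. □

## 5 Concluding remarks

We have found the rate and a non-degenerate limit for each sample covariance in all diagonalizable and all dense Gaussian BEKK-ARCH models satisfying (1.3). Since Section 3 treats arbitrary quadratic forms, the same holds for every sample portfolio variance $u^\top\Gamma_nu$ with $u\ne0$.

The remaining coefficient matrices form a Lebesgue-null set, which contains, for example, the case $l=1$ with a nontrivial Jordan block. For these models Theorem 4.3 reduces the problem to Condition R, which we have not verified. The scale and skewness parameters of the limits are identified only through limiting formulas such as (4.3). Feasible inference, in particular for variance targeting estimators, requires further work.

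## A Appendix

### A.1 Theorem C of Guivarc'h and Le Page (2016)

**Theorem A.1.** *Let $(M_t,Q_t)$ be i.i.d. in $GL(d,\mathbb R)\times\mathbb R^d$, with $d\ge2$ and a negative top Lyapunov exponent. Assume the following.*

1. *The semigroup generated by the support of $M_1$ is strongly irreducible and contains a matrix with a unique, simple dominant eigenvalue.*
2. *$\mathbb P(M_1x+Q_1=x)<1$ for all $x$.*
3. *The function $k(s)=\lim_n(\mathbb E\|M_n\cdots M_1\|^s)^{1/n}$ is finite near some $\alpha>0$ with $k(\alpha)=1$.*
4. *For some $\epsilon>0$, both $\mathbb E|Q_1|^{\alpha+\epsilon}$ and $\mathbb E[\|M_1\|^\alpha\max(\|M_1\|,\|M_1^{-1}\|)^\epsilon]$ are finite.*

*Then the stationary solution satisfies $x^\alpha\mathbb Eg(X_0/x)\to\int g\,d\mu$ for all $g\in\mathcal G$, with a nonzero measure $\mu$.*

As noted in Section 1 of that paper, the first condition depends only on the Zariski closure of the semigroup. It therefore holds in dense models.

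### A.2 Classical results

**Theorem A.2** (Jacod and Shiryaev, 2003, Chapter VII). *For each $n$, let $U_{n,1},U_{n,2},\dots$ be i.i.d. copies of a random vector $U_n$, and let $k_n\to\infty$. Let $\Lambda$ be a Lévy measure and $\Sigma$ a covariance matrix. Suppose that*

*(i) $k_n\mathbb Eg(U_n)\to\int g\,d\Lambda$ for all $g\in\mathcal G$, and*

*(ii) $k_n\operatorname{Cov}(\chi(U_n))\to\Sigma+\int\chi\chi^\top d\Lambda$.*

*Then the processes $\sum_{j\le k_nu}(U_{n,j}-\mathbb E\chi(U_n))$, $u\ge0$, converge in the Skorokhod topology to a Lévy process with characteristics $(0,\Sigma,\Lambda)$ relative to $\chi$.*

*Choquet–Deny theorem.* On a locally compact abelian group, consider a Radon measure with locally uniformly bounded translates. If it is invariant under convolution with a probability measure, then it is invariant under the closed subgroup generated by the support of that probability measure.

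*Cramér–Lundberg estimate* (see Goldie, 1991). Let $D_k>0$ be i.i.d., with $\mathbb ED_1=1$, $\mathbb ED_1\log^+D_1<\infty$ and $\log D_1$ non-arithmetic. Then $\mathbb P(\sup_kD_1\cdots D_k>x)\sim c/x$ for some $c>0$.

*Gaussian correlation inequality* (Royen, 2014). Symmetric convex sets are nonnegatively correlated under a centered Gaussian measure. Applied to the sets $\{|L_i|\le x\}$ and $\{|L_j|\le y\}$, this gives $\mathbb E|L_iL_j|^q\ge\mathbb E|L_i|^q\,\mathbb E|L_j|^q$ for $q>0$.
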